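# How large can the lost subspace be? Exact thresholds for subspace completion in ptychography

Claude

*Autonomous unpublished manuscript*

**Abstract.** Direct methods for ptychography invert a linear operator and discard its small singular values. The discarded coefficients must then be completed from the rank one structure of the lifted object. We determine how many may be discarded. In prime dimension $d$ the answer depends neither on the window nor on the position of the lost coefficients: almost every object is determined if at least $2d$ singular values are kept, and almost every object is ambiguous otherwise. More generally, *any* $2d\rho-\rho^2+1$ time-frequency coefficients determine a generic matrix of rank $\rho$. In arbitrary dimension, the threshold $2d$ holds when the kept frequencies form runs on consecutive diagonals. For Gaussian windows, the critical truncation level is therefore asymptotically $1/e$ times the largest singular value. The main tool extends Tao's uncertainty principle from supports of vectors to ranks of matrices.

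## 1 Introduction

Phase retrieval asks for a vector $x\in\mathbb C^d$, given the squared magnitudes of some linear measurements of it. Such data are linear in the matrix $xx^*$, which encodes $x$ up to a global phase. One can therefore solve a linear system for $xx^*$ and factor the result. If the system is singular or badly conditioned, it yields only a projection of $xx^*$, and the rest has to be inferred from the rank.

### 1.1 Ptychography and the lost subspace

In ptychography, a window $w\in\mathbb C^d$ is moved across the object and a diffraction pattern is recorded at each position. With indices in $\mathbb Z_d$, the noiseless data are

$$
y_{\ell,j}=\Big|\sum_{n\in\mathbb Z_d}w_n\,x_{n+\ell}\,e^{-2\pi i jn/d}\Big|^2,\qquad \ell,j\in\mathbb Z_d. \tag{1}
$$

Each singular value of the lifted operator belongs to one Fourier coefficient of one diagonal of $xx^*$. Forstner, Krahmer, Melnyk and Sissouno [10] proposed to drop the coefficients whose singular values do not exceed a level $\varepsilon$, and to complete this *lost subspace* afterwards.

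Raising $\varepsilon$ improves the conditioning of the linear step. In the experiments of [10], however, the error stagnates when $\varepsilon$ is large. This leads to the question studied here: *at which truncation level do the remaining coefficients cease to determine the object?*

### 1.2 Overview of related work

The method of [10] builds on the *BlockPR* algorithm [15]. It reduces the completion to a linear system, provided that one diagonal is fully known and each diagonal loses at most one coefficient. Several losses per diagonal are left open there, and the survey [1, Section 8.1] notes that unique recovery by this procedure has not been established. Melnyk and Römer [18] study uniqueness for the particular losses caused by background noise.

The singular values are the magnitudes of the ambiguity function of $w$, whose zeros have mostly been studied with a view to recovering *all* signals [3, 6]. Bartusel [4] found patterns for which about $8/9$ of the $d^2$ coefficients suffice, or $3/4$ if $d$ is prime. For the continuous setting, see [8]. Short windows never recover all signals [6], so in ptychography it is natural to consider generic ones. Bendory, Cheng and Edidin [5] recover a generic signal from fewer than $4d$ selected samples of (1), provided that the window is generic as well.

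For generic measurements, one measurement more than the dimension of the model is enough [2, 12]; see also [21]. A random set of $O(\rho d\log^2d)$ time-frequency coefficients allows convex recovery in rank $\rho$ [13]. These results do not cover a prescribed set of coefficients, such as the one left by truncation. We show that in prime dimension *every* such set attains the count of generic measurements.

Several of our tools have precedents. Certifying uniqueness by a stress matrix of maximal rank goes back to Connelly [7] and, for matrix completion, to Király, Theran and Tomioka [16]. Building spaces of high rank matrices diagonal by diagonal is familiar from Roth's codes [19]. Our reduction modulo $d$ follows the proofs of Chebotarev's theorem by Frenkel [11] and Tao [20]. That $2d-1$ outcomes of a quantum measurement cannot determine a generic pure state is due to Flammia, Silberfarb and Caves [9].

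## 2 Preliminaries

### 2.1 Notation and time-frequency shifts

Let $d\ge2$ and $\omega=e^{-2\pi i/d}$. The shift and modulation operators are $(Sx)_n=x_{n+1}$ and $(Wx)_n=\omega^nx_n$. The $r$-th diagonal of $X\in\mathbb C^{d\times d}$ is $L^r_n=X_{n+r,n}$, and its Fourier coefficients are

$$
\widehat{L^r}_\xi=\sum_n X_{n+r,n}\,\omega^{n\xi}=\operatorname{tr}(W^\xi S^rX).
$$

The matrices $W^\xi S^r$ form an orthogonal basis of $\mathbb C^{d\times d}$. For $\Omega\subset\mathbb Z_d^2$ we set

$$
\Phi_\Omega(X)=\big(\widehat{L^r}_\xi\big)_{(r,\xi)\in\Omega},\qquad 
\mathcal W(\Omega)=\operatorname{span}\{W^\xi S^r:(r,\xi)\in\Omega\}.
$$

We say that $(r,\xi)$ lies on the diagonal $r$. A *run* of length $n\le d$ is a set $\{r\}\times\{\xi,\xi+1,\dots,\xi+n-1\}$.

### 2.2 Model

Expanding the square in (1) gives, for $X=xx^*$,

$$
\frac1d\sum_{\ell,j}y_{\ell,j}\,\omega^{\ell\xi-jr}=z_{r,\xi}\,\widehat{L^r}_\xi,
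\qquad z_{r,\xi}=\sum_n\overline{w_n}\,w_{n+r}\,\omega^{-n\xi}.
$$

Up to a common factor, the numbers $|z_{r,\xi}|$ are the singular values of the lifted operator. The largest is $z_{0,0}=\|w\|_2^2$. For a window of length $\delta$, those with $|r|<\delta$ are also the singular values of the frequency-subsampled model in [10].

Truncation at a level $0\le\varepsilon<\|w\|_2^2$ keeps the coefficients indexed by

$$
\Omega_\varepsilon=\{(r,\xi):|z_{r,\xi}|>\varepsilon\}.
$$

This set contains $(0,0)$ and satisfies $\Omega_\varepsilon=-\Omega_\varepsilon$. For $\varepsilon=0$, the kept coefficients are equivalent to the data (1).

### 2.3 Unique completion

An object $x$ is *determined* by $\Omega$ if $\Phi_\Omega(x'x'^*)=\Phi_\Omega(xx^*)$ implies $x'=e^{i\theta}x$. Otherwise it is *ambiguous*.

Incoherent mixtures of objects lead to matrices of higher rank. We fix $1\le\rho<d$ and write

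$$
N_k=2k\rho-\rho^2\quad(\rho\le k\le d),\qquad N=N_d .
$$

The complex $k\times k$ matrices of rank $\rho$ form a smooth irreducible variety of dimension $N_k$. For $k=d$ we denote it by $\mathcal M$. We say that $\Omega$ *determines* $X\in\mathcal M$ if no other complex matrix of rank at most $\rho$ has the same image under $\Phi_\Omega$.

A property is *generic* if it holds on a nonempty Zariski open subset of $\mathcal M$. A polynomial that vanishes at $UU^*$ for all $U\in\mathbb C^{d\times\rho}$ also vanishes at all products $UV^T$. Hence a generic property holds for $UU^*$ whenever $U$ avoids a closed null set. In particular, if $\Omega$ determines a generic matrix of rank one, it determines almost every object.

## 3 Results

We begin with the obstruction, which for $\rho=1$ is a version of the bound in [9].

**Proposition 1.** *Let $d$ be arbitrary, $(0,0)\in\Omega=-\Omega$ and $|\Omega|\le N$. Then for almost every positive semidefinite $X$ of rank $\rho$ there is another such matrix with the same image under $\Phi_\Omega$. In particular, almost every object is ambiguous if $|\Omega_\varepsilon|<2d$.*

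### 3.1 Arbitrary losses in prime dimension

Our main result states that in prime dimension there is no other obstruction.

**Theorem 2.** *Let $d$ be prime, $1\le\rho<d$, and let $\Omega\subset\mathbb Z_d^2$ be any set.*

1. *If $|\Omega|>2d\rho-\rho^2$, then $\Omega$ determines a generic matrix of rank $\rho$.*
2. *If $|\Omega|\le2d\rho-\rho^2$, then the coefficients indexed by $\Omega$ are algebraically independent on the matrices of rank $\rho$.*

The analogue for matrix entries is false, since the loss of a single row already prevents completion. For ptychography we obtain a complete answer.

**Corollary 3.** *Let $d$ be an odd prime, $w\ne0$ any window, and $0\le\varepsilon<\|w\|_2^2$.*

1. *If $|\Omega_\varepsilon|\ge2d$, almost every object is determined by $\Omega_\varepsilon$. Otherwise almost every object is ambiguous.*
2. *The data (1) determine almost every object if and only if $w$ is neither a multiple of a standard basis vector nor a chirp $w_n=c\,\omega^{an^2+bn}$ with $a,b\in\mathbb Z_d$.*

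Thus the critical truncation level is exactly the $2d$-th largest singular value. The proof rests on the following uncertainty principle.

**Theorem 4.** *Let $d$ be prime and $1\le k\le d$. Suppose that $\Gamma\subset\mathbb Z_d^2$ meets at most $k$ diagonals and has at most $k$ points on each. Then every nonzero $A\in\mathcal W(\Gamma)$ satisfies*

$$
\operatorname{rank}A\ge d-k+1 .
$$

For diagonal matrices this is Tao's inequality [20],

$$
|\operatorname{supp}a|+|\operatorname{supp}\widehat a|\ge d+1\qquad(a\neq0). \tag{2}
$$

Theorem 4 gives the same bound with up to $k^2$ terms instead of $k$. No linear space of larger dimension has this property, because the matrices of rank at most $d-k$ have codimension $k^2$.

Theorem 4 also has a consequence for all objects. If $d$ is an odd prime, two diagonals are kept entirely and two coefficients are kept on each of the others, then *every* object is determined. To see this, apply the theorem with $k=d-2$ to $xx^*-x'x'^*$.

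### 3.2 Runs of frequencies in arbitrary dimension

Theorem 2 fails in every composite dimension, as shown in Section 4. Truncation, however, typically keeps intervals of frequencies, and for such sets primality is not needed.

**Theorem 5.** *Let $d\ge2$ be arbitrary. Suppose that $\Omega$ contains one run on each of $R\le d$ consecutive diagonals, that each of these runs has length at least $2$, and that their total length is at least $2d$. Then $\Omega$ determines a generic matrix of rank one.*

For the short windows of [10], uniqueness therefore requires no assumption on the zero singular values.

**Corollary 6.** *Let $2\le\delta\le(d+1)/2$. For every window with support $\{0,\dots,\delta-1\}$, the data (1) determine almost every object.*

Finally, consider the Gaussian window of [10],

$$
w_n=\exp\Big(-\frac{(n-\frac{\delta-1}2)^2}{2\sigma^2\delta^2}\Big)\quad(0\le n<\delta),\qquad w_n=0\quad(\delta\le n<d). \tag{3}
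$$

**Corollary 7.** *For each $\tau\in(0,1)$ with $\tau\ne1/e$ there is $c>0$ with the following property. Let $w$ be given by (3) with $\sigma\le c$ and $\sigma\delta\ge1/c$. Let $d\ge2\delta-1$ and $\varepsilon=\tau\|w\|_2^2$. Then almost every object is determined by $\Omega_\varepsilon$ if $\tau<1/e$, and almost every object is ambiguous if $\tau>1/e$.*

In this limit, the condition number of the linear step can be brought arbitrarily close to $e$ without losing uniqueness, and no lower.

## 4 Examples

We first take the setting of the experiments in [10], namely (3) with $d=64$, $\delta=8$ and $\sigma=0.3$. Here $\|w\|_2^2\approx4.183$. Up to a unimodular factor, $z_{r,\xi}$ equals

$$
\sum_{n=0}^{7-r}w_nw_{n+r}\cos\Big(\frac{2\pi\xi}{64}\Big(n-\frac{7-r}2\Big)\Big),\qquad 0\le r\le7 .
$$

Every summand is nonincreasing on $0\le\xi\le9$. At $\xi=9$ the sums for $r=0,1,2,3$ are approximately $1.419$, $1.438$, $1.393$ and $1.266$. For $\varepsilon=0.3\|w\|_2^2$, the set $\Omega_\varepsilon$ thus contains the $133$ points with $|r|\le3$ and $|\xi|\le9$. By Theorem 5, these $133$ of the $960$ coefficients determine almost every object. For comparison, the heuristic completion in [10] stagnates when $295$ are kept.

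Next, let $d=qm$ with $q,m\ge2$. The set $\Omega=q\mathbb Z_d\times\mathbb Z_d$ has $md\ge2d$ points, but it does not distinguish $x$ from $W^mx$. Hence the conclusion of Theorem 2 characterizes prime dimensions.

Finally, runs of length one cannot be admitted in Theorem 5. For even $d\ge4$, let $\Omega=(\{\pm1\}\times\mathbb Z_d)\cup\{(0,0)\}$. Multiply the even entries of $x$ by $\lambda=\|x_{\rm odd}\|_2/\|x_{\rm even}\|_2$ and the odd entries by $1/\lambda$. This preserves all $2d+1$ coefficients.

## 5 Proofs

### 5.1 Reduction modulo $d$ and proof of Theorem 4

Write $(Ax)_n=\sum_ra_r(n)x_{n+r}$. The sum runs over at most $k$ values $r\in\{0,\dots,d-1\}$, and each $a_r$ is a combination of at most $k$ functions $n\mapsto\omega^{n\xi}$. The numbers $a_r(n)$ are entries of $A$.

By Chevalley's extension theorem, $\mathbb C$ has a valuation ring $\mathcal O$ whose maximal ideal contains the prime $d$. Its residue field $\mathbb F$ has characteristic $d$, so $\omega\in\mathcal O$ reduces to $1$. After dividing $A$ by an entry of least valuation, we may assume that its entries lie in $\mathcal O$ and that its reduction $\tilde A$ is nonzero. A minor with nonzero reduction is nonzero, so $\operatorname{rank}A\ge\operatorname{rank}\tilde A$.

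Identify the functions $\mathbb Z_d\to\mathbb F$ with the polynomials in $t$ of degree less than $d$. The operator $\Delta=S-I$ lowers the degree of every nonconstant such polynomial by exactly one. The function $a_r$ is annihilated by a product of at most $k$ factors $S-\omega^\xi I$. Hence its reduction is annihilated by $\Delta^k$ and has degree less than $k$. Collecting powers of $t$, we obtain

$$
\tilde A=\sum_{i=0}^{k-1}t^if_i(S),\qquad f_i(u)=\sum_rc_{i,r}u^r\in\mathbb F[u],
$$

where each $f_i$ has at most $k$ terms.

For $f_i\ne0$, let $j_i$ be its order of vanishing at $u=1$. Then $j_i<k$. Otherwise, applying $(u\frac{\mathrm d}{\mathrm du})^j$ at $u=1$ would give $\sum_rc_{i,r}r^j=0$ for $0\le j<k$, and this Vandermonde system has only the zero solution. Thus $f_i(S)$ equals $\gamma_i\Delta^{j_i}$ plus higher powers of $\Delta$, with $\gamma_i\ne0$.

Set $m=\max\{i-j_i:f_i\ne0\}$ and

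$$
q(n)=\sum_{i\,:\,f_i\neq0,\ i-j_i=m}\gamma_i\,n(n-1)\cdots(n-j_i+1).
$$

The summands have distinct degrees. So $q$ is a nonzero polynomial of degree $j_{i_*}$, where $i_*$ is the largest index in the sum.

Let $0\le n<d-\max(m,0)$ and $q(n)\ne0$. Then $n\ge j_i$ for some index in the sum, so $0\le n+m<d$, and

$$
\tilde A\,t^n=q(n)\,t^{n+m}+\text{terms of lower degree}.
$$

These images are linearly independent. Since $q$ has at most $j_{i_*}$ roots,

$$
\operatorname{rank}\tilde A\ge d-\max(m,0)-j_{i_*}=d-\max(i_*,j_{i_*})\ge d-k+1. \qquad\square
$$

### 5.2 A criterion for unique completion

The tangent space of $\mathcal M$ at $X$ is $T_X=\{BX+XC:B,C\in\mathbb C^{d\times d}\}$. The next lemma converts rank bounds into a stress matrix of maximal rank. It holds for all $d$. We use the standard theorems on dimensions of fibers and intersections, and generic smoothness [14].

**Lemma 8.** *Suppose that for each $k=\rho,\dots,d$ there is a set $\Gamma_k\subset\Omega$ with $|\Gamma_k|\ge N_k$ such that $\dim\ker A<k$ for all nonzero $A\in\mathcal W(\Gamma_k)$. Then $\Phi_\Omega$ is injective on $T_X$ for generic $X\in\mathcal M$. If moreover $|\Gamma_k|>N_k$ for all $k>\rho$, then $\Omega$ determines a generic $X\in\mathcal M$.*

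*Proof.* Write $\Phi=\Phi_\Omega$ and $n=|\Omega|$, and consider

$$
\mathcal I=\{(X,A)\in\mathcal M\times\mathcal W(\Omega):AX=XA=0\}.
$$

It is the union of the sets $\mathcal I_k$, $\rho\le k\le d$, on which $\dim\ker A=k$.

The closed cone $\{A\in\mathcal W(\Omega):\dim\ker A\ge k\}$ meets $\mathcal W(\Gamma_k)$ only at $0$. Its dimension is therefore at most $n-|\Gamma_k|$. For fixed $A$ with $\dim\ker A=k$, the admissible $X$ are the maps $\mathbb C^d/\operatorname{im}A\to\ker A$ of rank $\rho$. They form a set of dimension $N_k$. Hence

$$
\dim\mathcal I_k\le n-|\Gamma_k|+N_k\le n. \tag{4}
$$

The condition $AX=XA=0$ says that the functional $\operatorname{tr}(A\,\cdot)$ vanishes on $T_X$. Let $g\le N$ be the maximal rank of $\Phi|_{T_X}$, which is attained on a nonempty open subset of $\mathcal M$. The part $\mathcal I'$ of $\mathcal I$ above this subset is a vector bundle of rank $n-g$. It is irreducible of dimension $N+n-g$. Now (4) forces $g=N$, which proves the first claim and gives $\dim\mathcal I'=n$.

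Under the additional hypothesis, (4) gives $\dim\mathcal I_k<n$ for all $k>\rho$. So $\mathcal I'\cap\mathcal I_\rho$ is a nonempty open subset of the bundle $\mathcal I'$. Consequently, for generic $X$ there is $A\in\mathcal W(\Omega)$ with

$$
AX=XA=0,\qquad\ker A=\operatorname{im}X. \tag{5}
$$

Let $Y$ be the Zariski closure of $\Phi(\mathcal M)$. It contains the images of all matrices of rank at most $\rho$. For generic $X$, the point $\Phi(X)$ is a smooth point of $Y$ with tangent space $\Phi(T_X)$.

Fix $X$ with all these generic properties, and suppose that $\Phi(X')=\Phi(X)$ and $\operatorname{rank}X'\le\rho$. For any matrix $C$, the points $\Phi(X'+tX'C)$, $t\in\mathbb C$, lie in $Y$. Thus $\Phi(X'C)\in\Phi(T_X)$. The functional $\operatorname{tr}(A\,\cdot)$ factors through $\Phi$ and vanishes on $T_X$, so $\operatorname{tr}(AX'C)=0$. As $C$ is arbitrary, $AX'=0$.

By (5), $\operatorname{im}X'\subset\operatorname{im}X$, and hence $X'-X\in T_X$. Injectivity on $T_X$ yields $X'=X$. $\square$

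### 5.3 Selection of coefficients and proofs of Theorems 2 and 5

We need two counting facts, which are proved in the Appendix.

**Lemma 9.** *(a) Let $d\ge n_1\ge\dots\ge n_d\ge0$ be integers and $f(k)=\sum_{j\le k}\min(n_j,k)$. If $f(d)\ge N_d$, then $f(k)\ge N_k$ for $\rho\le k\le d$. If $f(d)>N_d$, then $f(k)>N_k$ for $\rho<k\le d$.*

*(b) Let $R\le d$, and let $n_0,\dots,n_{R-1}$ be integers with $2\le n_j\le n_0\le d$ and $\sum_jn_j\ge2d$. For $2\le k\le d$ set*

$$
s_0=\min(n_0,k),\qquad s_j=\min(n_j,k-j+1)\quad\text{for }1\le j<\min(k,R).
$$

*Then $\sum_js_j\ge2k$.*

*Proof of Theorem 2.* Suppose first that $|\Omega|\ge N$. Order the diagonals so that the numbers $n_1\ge\dots\ge n_d$ of points of $\Omega$ on them decrease. Let $\Gamma_k$ consist of $\min(n_j,k)$ of these points from the $j$-th diagonal, for each $j\le k$. By Theorem 4, every nonzero $A\in\mathcal W(\Gamma_k)$ has $\dim\ker A<k$. Lemma 9(a) supplies the cardinalities required in Lemma 8. For $|\Omega|>N$ this proves part 1.

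For part 2 we may enlarge $\Omega$ so that $|\Omega|=N$. By Lemma 8, the differential of $\Phi_\Omega:\mathcal M\to\mathbb C^N$ is bijective at a generic point. The image therefore contains an open set, on which no nonzero polynomial vanishes identically. $\square$

*Proof of Theorem 5.* We apply Lemma 8 with $\rho=1$, so that $N_k=2k-1$. Any single point of $\Omega$ serves as $\Gamma_1$, because $W^\xi S^r$ is invertible.

Represent the $R$ diagonals by consecutive integers. Enumerate them as $r_0,\dots,r_{R-1}$ so that $r_0$ carries a longest run and each set $\{r_0,\dots,r_j\}$ is an interval. Let $n_j$ be the length of the run on $r_j$. For $2\le k\le d$, let $\Gamma_k$ consist of the first $s_j$ points of that run for each $j<\min(k,R)$, with $s_j$ as in Lemma 9(b). Then $|\Gamma_k|\ge2k>N_k$.

Let $A\in\mathcal W(\Gamma_k)$ be nonzero, and write $(Ax)_n=\sum_ia_i(n)x_{n+r_i}$. Let $j$ be the largest index with $a_j\not\equiv0$. Up to a unimodular factor, $a_j(n)$ is a polynomial in $\omega^n$ of degree less than $s_j$. So $a_j$ has at most $s_j-1$ zeros. If $j=0$, this gives $\dim\ker A\le k-1$.

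Now let $1\le j\le k-1$. The integer $r_j$ is an endpoint of the interval $\{r_0,\dots,r_j\}$. After shifting and possibly reversing the indices, the system $Ax=0$ becomes

$$
b(n)\,x_n=\sum_{i=1}^jb_i(n)\,x_{n-i},\qquad n\in\mathbb Z_d,
$$

where $b$ has at most $k-j$ zeros. If $b$ has a zero, we shift the indices so that $b(0)=0$. In either case, at most $k-j-1$ zeros lie in $\{j,\dots,d-1\}$. A solution is determined recursively by $x_0,\dots,x_{j-1}$ and by its values at these zeros. Hence $\dim\ker A\le k-1$, and Lemma 8 applies. $\square$

### 5.4 Parity of the fibers and proof of Proposition 1

The space $\mathcal W(\Omega)$ contains $I$ and is closed under adjoints, so it has a basis of Hermitian matrices starting with $A_1=I$. Append arbitrary Hermitian matrices to obtain $A_1,\dots,A_N$. It suffices to prove the claim for

$$
\Psi(X)=(\operatorname{tr}A_iX)_{i=1}^N\in\mathbb R^N .
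$$

Since $\Psi$ records the trace, it is proper on the positive semidefinite matrices of rank at most $\rho$. Those of rank exactly $\rho$ form a connected real analytic manifold $\mathcal P$ of dimension $N$.

Suppose that the differential of $\Psi|_{\mathcal P}$ is nowhere invertible. It has maximal rank on an open set of full measure. By the constant rank theorem, every point of that set lies on a fiber of positive dimension, and the claim follows.

Otherwise $\Psi|_{\mathcal P}$ is a local diffeomorphism almost everywhere. Let $B$ be the image of the positive semidefinite matrices of rank less than $\rho$. It is a closed semialgebraic set of dimension at most $N-2(d-\rho)-1\le N-3$, so $\mathbb R^N\setminus B$ is connected.

Over $\mathbb R^N\setminus B$, the map $\Psi|_{\mathcal P}$ is proper. By the invariance of the degree modulo $2$, the number of preimages has the same parity at all regular values there. This parity is even, because points with negative first coordinate have no preimage. By Sard's theorem and local invertibility, almost every $X\in\mathcal P$ is mapped to a regular value outside $B$. Its fiber then contains a second point. $\square$

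### 5.5 Proofs of Corollaries 3, 6 and 7

*Proof of Corollary 3.* Part 1 combines Theorem 2 and Proposition 1 for $\rho=1$. For part 2, the excluded windows have $|\Omega_0|=d$ by direct calculation. We show that all others have $|\Omega_0|\ge2d$, using a support count of the kind studied in [17].

Let $E=\operatorname{supp}w$, $m=|E|$ and $v^r_n=\overline{w_n}w_{n+r}$. The vector $v^r$ is nonzero exactly when $r\in E-E$, and the support sizes of these vectors sum to $m^2$. If $2\le m\le d-1$, then (2) and the Cauchy–Davenport inequality $|E-E|\ge\min(d,2m-1)$ give

$$
|\Omega_0|\ge(d+1)\min(d,2m-1)-m^2\ge3d-1 .
$$

Now let $m=d$ and $|\Omega_0|<2d$. Either some $v^r$ with $r\ne0$ has a single nonzero Fourier coefficient, or $v^0$ has exactly one and every other $v^r$ has exactly two.

In the second case $|w|$ is constant, and so is $|v^1|$. This is impossible. Indeed, for $\alpha\beta\ne0$ and $\xi\ne\eta$, the function $|\alpha\omega^{n\xi}+\beta\omega^{n\eta}|^2$ contains the nonzero frequencies $\pm(\xi-\eta)$, which are distinct because $d$ is odd.

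In the first case $\overline{w_n}w_{n+r}=\alpha\omega^{n\xi}$. Then $|w_{n+2r}|=|w_n|$, so $|w|$ is constant and $w_{n+r}=\beta\omega^{n\xi}w_n$ for some $\beta$. Iteration gives $w_{jr}=\beta^j\omega^{\xi rj(j-1)/2}w_0$. Taking $j=d$ shows that $\beta^d=1$, so $w$ is a chirp. $\square$

*Proof of Corollary 6.* For $0\le r<\delta$, the number $z_{r,\xi}$ is a nonzero polynomial of degree $\delta-1-r$ in $\omega^{-\xi}$. Hence $\Omega_0$ contains runs of lengths $d$ and $d-1$ on the diagonals $\delta-1$ and $\delta-2$.

It also contains a run of length $2$ on the diagonal $\delta-3$. For $\delta\ge3$, at most two of the $d\ge5$ frequencies are lost there. For $\delta=2$ none is lost, since $\Omega_0=-\Omega_0$. Theorem 5 applies. $\square$

*Proof of Corollary 7.* It suffices to prove the claim eventually along any sequence of parameters with $\sigma\to0$ and $s=\sigma\delta\to\infty$. Note that $d/s\ge1/\sigma\to\infty$.

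Choose representatives $|r|,|\xi|\le d/2$. As $d\ge2\delta-1$, we may compute $z_{r,\xi}$ on $\mathbb Z$, with $w$ extended by zero. Let $g\in\ell^2(\mathbb Z)$ be the Gaussian in (3) without the cutoff. Then $\|g\|_2^2\sim s\sqrt\pi$ and $\|g-w\|_2=o(\|g\|_2)$. By the Cauchy–Schwarz inequality, replacing $w$ by $g$ changes $z_{r,\xi}$ by $o(s)$, uniformly in $r$ and $\xi$.

We have $g_ng_{n+r}=e^{-r^2/(4s^2)}e^{-(n-n_r)^2/s^2}$ with $n_r=(\delta-1-r)/2$. Poisson summation therefore gives, uniformly,

$$
\frac{|z_{r,\xi}|}{\|w\|_2^2}=e^{-Q(r,\xi)}+o(1),\qquad Q(r,\xi)=\frac{r^2}{4s^2}+\frac{\pi^2s^2\xi^2}{d^2}.
$$

For fixed $t>0$, the ellipse $\{Q\le t\}$ has semi-axes $2s\sqrt t$ and $d\sqrt t/(\pi s)$. Both tend to infinity and are $o(d)$. Its set $E_t$ of lattice points thus has $(2t+o(1))d$ elements.

If $\tau>1/e$, choose $\log(1/\tau)<t<1$. Eventually $\Omega_\varepsilon\subset E_t$ and $|E_t|<2d$, so Proposition 1 applies.

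If $\tau<1/e$, choose $1<t<\log(1/\tau)$. Eventually $E_t\subset\Omega_\varepsilon$. The set $E_t$ consists of one run on each diagonal that it meets, with lengths nonincreasing in $|r|$. Deleting the runs of length one leaves consecutive diagonals and removes $O(s)=o(d)$ points. At least $2d$ points remain, so Theorem 5 applies. $\square$

## 6 Conclusion and Future work

In prime dimension, the size of the lost subspace alone decides whether it can be completed for almost every object. The same holds in every dimension for the patterns of Theorem 5, which places the critical relative truncation level for Gaussian windows at $1/e$.

These results concern uniqueness. They give neither an efficient algorithm at the threshold nor a bound on the noise amplification of the nonlinear completion step. A characterization of all completable sets in composite dimension also remains open. By Section 4, it has to take the subgroups of $\mathbb Z_d^2$ into account.

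## A Proof of Lemma 9

(a) Let $D$ be the largest index with $n_D\ge D$. For $k\le D$ we have $f(k)=k^2$. For $k>D$ we have $n_k\le D$ and

$$
f(k)-f(k-1)=n_k+|\{j:n_j\ge k\}| .
$$

These increments are nonincreasing in $k$ and at most $2D$. Hence $2d\rho-\rho^2\le f(d)\le2dD-D^2$, which gives $D\ge\rho$.

The difference $f(k)-N_k$ equals $(k-\rho)^2$ for $\rho\le k\le D$. On $D\le k\le d$ it is concave and nonnegative at both ends, so it is nonnegative throughout. If it is positive at $d$, concavity makes it positive for all $D<k\le d$.

(b) Denote the sum by $F(k)$, and note that $R\ge2$. For $k\le R$ it has $k$ terms, each at least $2$. On $R\le k\le d$ the function $F$ is concave, so it remains to show that $F(d)\ge2d$.

Let $k=d$, so that $s_0=n_0$. If $s_j=n_j$ for all $j$, the claim is the hypothesis. Otherwise $n_0\ge n_j\ge d-j+2$ for some $j\ge1$, and

$$
F(d)\ge s_0+\dots+s_j\ge(d-j+2)+2(j-1)+(d-j+1)>2d. \qquad\square
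$$
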